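# The Sharp Flux Threshold for Linear-Gain ISS of the Navier–Stokes Equations in an Annulus with Radial Boundary and $H^{-1}$ In-domain Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Zhu proved input-to-state stability (ISS) with linear gains for Burgers' equation under a smallness condition on the Dirichlet disturbance. We show that for the planar Navier–Stokes equations the analogous condition is necessary. Consider a fluid of viscosity $\nu$ in an annulus $r_1<|x|<r_2$, with radial boundary velocity of inward flux $2\pi d(t)$ and a body force measured in the solenoidal $H^{-1}$-norm. The system is ISS in $L^2$-norm with a linear in-domain gain, over all $|d|\le D$, if and only if $D<d_*=\nu(1+\pi^2/\log^2(r_2/r_1))$. For constant $d>d_*$ we construct flows whose energy grows exponentially, while the norm of the force is bounded by a power less than one of the norm of the velocity. The linear estimate also fails for time-periodic flows in smooth planar domains that contain a round annulus, centered in a hole, with inward flux above its threshold. The proof uses skewed shear waves that carry energy across streamlines. ISS with a superlinear gain is left undecided.

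## I. Introduction

Input-to-state stability (ISS) [1] has become a standard way to quantify the effect of disturbances on partial differential equations [2]. Dirichlet boundary disturbances are delicate, because they cannot be paired directly with the state in an energy identity. Zheng and Zhu [3] handled them by splitting the system. One subsystem carries the boundary data and is estimated by De Giorgi iteration. The other has homogeneous boundary data and is estimated by a Lyapunov functional. For Burgers' equation this gives exponential ISS with linear gains, provided the disturbance stays below a threshold proportional to the viscosity. For many scalar equations, comparison arguments avoid such thresholds [4], [5]. One may therefore suspect that the threshold only reflects the choice of functional, and hope to remove it for the Navier–Stokes equations as well.

For fluids this question goes back to Leray [6]. Suppose that a smooth steady boundary velocity has zero flux through each boundary component. The extension of Leray and Hopf [7] then gives, for boundary data of any size, an ultimate $L^2$-bound that is affine in the $H^{-1}$-norm of the force. Takeshita [8] showed that this extension argument fails in an annulus with flux. Korobkov, Pileckas and Russo [9] nevertheless proved that steady planar flows exist for arbitrary fluxes; see [10] for rough data. The corresponding question for periodic flows is among Yudovich's problems [11]. For flow between porous cylinders, Gallet, Doering and Spiegel [12] found that a circular mode sets a limit on the suction, beyond which azimuthal background flows give no bound on the dissipation.

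The negative results in [8], [12] concern particular quadratic functionals. They do not show that the desired estimate is false, and there are reasons to expect it to be true. Unforced circular perturbations decay for every value of the flux. Moreover, in planar Couette flow, non-quadratic Lyapunov functionals certify stability beyond the energy threshold [13].

The present paper proves that the estimate is false, and that in the annulus it fails exactly at the energy threshold. The threshold itself is the energy stability limit of the circular mode, as studied in [12]. What is new, to our knowledge, is its necessity. We also determine the exact mean-square gain below the threshold, and we exclude a wide class of non-quadratic Lyapunov functionals above it.

The proof holds a large circular flow in the shape that draws energy from the inflow most efficiently. This requires moving energy across streamlines. We do so with short waves that are amplified and then damped by the shear, as discovered by Kelvin and Orr [14], [15]. At leading order such a wave returns the energy it borrows to the same place. If its profile is skewed, it returns the energy at a slightly different place, and rapid repetition makes this effect as strong as viscosity.

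Three earlier ideas should be credited, although no theorem from these works is used. Short-wave expansions are classical in hydrodynamic stability [16]. Producing a Reynolds stress by oscillations is the basis of convex integration [17]. The principle that energy and momentum are the only obstructions to steering an ideal parallel flow by forces small in $L^1_tL^2_x$ is due to Shnirelman [18].

Section II contains notation and two lemmas, and Section III states the results. The waves are constructed in Section IV. Sections V and VI treat the annulus and more general domains, and Section VII concludes.

## II. Preliminaries

### A. Circular flows and Reynolds stresses

Let $(r,\theta)$ be polar coordinates, $0<r_1<r_2$, $\mathcal A=\{r_1<r<r_2\}$ and $\ell=\log(r_2/r_1)$. The fluid occupies a smooth bounded planar domain $\mathcal O\supset\mathcal A$. We take $\mathcal O=\mathcal A$ except in Theorem 6 and Sections IV and VI.

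Write $\|\cdot\|$ for the $L^2(\mathcal O)$-norm. Let $V$ be the space of divergence-free fields in $H^1_0(\mathcal O)$, and let $H$ be its closure in $L^2$. Forces are measured in the norm of $V'$,
$$\|f\|_*=\sup\{\langle f,\varphi\rangle:\ \varphi\in V,\ \|\nabla\varphi\|\le1\}.$$
Gradients have norm zero, and $\|\operatorname{div}G\|_*\le\|G\|$.

A field $g(r)e_\theta$ is called *circular*. The following circular field, extended by zero outside $\mathcal A$, is used throughout:
$$U=r\Omega(r)e_\theta,\qquad \Omega(r)=\frac1r\sin\Big(\frac\pi\ell\log\frac r{r_1}\Big).$$
The function $\Omega$ vanishes at $r_1,r_2$ and is positive in between. Its derivative has exactly one zero $r_0$ in $[r_1,r_2]$. This zero is interior and simple.

We use the area coordinate $y=r^2/2$, so that $dx=dy\,d\theta$. For radial functions a prime denotes $\partial_y$. An overline denotes the mean in $\theta$, and $\Pi a=a-\overline a$. With $\nabla^\perp\psi=-r^{-1}\partial_\theta\psi\,e_r+r\partial_y\psi\,e_\theta$, we have
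$$\Delta\psi=\partial_y(r^2\partial_y\psi)+r^{-2}\partial_\theta^2\psi,\qquad \nabla^\perp\psi\cdot\nabla\omega=\{\psi,\omega\}:=\partial_y\psi\,\partial_\theta\omega-\partial_\theta\psi\,\partial_y\omega .$$
For a radial function $T$, define the shear stress
$$\Sigma[T]=r^{-2}T\,(e_r\otimes e_\theta+e_\theta\otimes e_r),\qquad\text{so that}\quad \operatorname{div}\Sigma[T]=r^{-1}T'e_\theta .$$

### B. A preliminary inequality and an energy identity

Let $\mathcal Q(v)=\int_{\mathcal A}r^{-2}(v_\theta^2-v_r^2)\,dx$, where $v_r,v_\theta$ are the polar components of $v$.

**Lemma 1.** *For $\mathcal O=\mathcal A$ and every $v\in V$,*
$$(1+\pi^2/\ell^2)\,|\mathcal Q(v)|\le\|\nabla v\|^2 .$$
*Equality holds for $v=U$, and $\mathcal Q(U)=\pi\ell$.*

*Proof.* Put $s=\log(r/r_1)\in(0,\ell)$ and $\lambda=\pi^2/\ell^2$. Both quadratic forms split over the Fourier modes $e^{ij\theta}$ of the polar components.

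For $j=0$ we have $v=g(s)e_\theta$ with $g\in H^1_0(0,\ell)$. Then $\mathcal Q(v)=2\pi\int g^2ds$ and $\|\nabla v\|^2=2\pi\int(g_s^2+g^2)ds$. Poincaré's inequality gives the claim, including the statements about $U$.

For $j\ne0$ we have $v=\nabla^\perp(r\phi(s)e^{ij\theta})$ with $\phi\in H^2_0(0,\ell)$. Let $n=j^2-1$, so that $n=0$ or $n\ge3$. Then $\mathcal Q(v)=2\pi\int(|\phi_s|^2-n|\phi|^2)ds$. Since $\|\nabla v\|=\|\operatorname{curl}v\|$,
$$\frac{\|\nabla v\|^2}{2\pi}=\int|\phi_{ss}+2\phi_s-n\phi|^2ds=\int\big(|\phi_{ss}|^2+(4+2n)|\phi_s|^2+n^2|\phi|^2\big)ds .$$
By Poincaré's inequality for $\phi_s$ and $\phi$, this is at least
$$(\lambda+4)\int|\phi_s|^2+n(2\lambda+n)\int|\phi|^2\ \ge\ (1+\lambda)\int(|\phi_s|^2+n|\phi|^2).\qquad\blacksquare$$

**Lemma 2.** *Let $\psi(y,\theta,\tau)$ be smooth, $\omega=\Delta\psi$ and $D_\tau=\partial_\tau+\Omega\partial_\theta$. Set*
$$R=-r^2\,\overline{\partial_\theta\psi\,\partial_y\psi},\qquad \eta=\tfrac12\overline{|\nabla\psi|^2},\qquad F=r^2\,\overline{\psi D_\tau\partial_y\psi}+\tfrac12\overline{\psi^2\partial_\theta\omega}.$$
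*Then*
$$\overline{\psi\,\partial_\theta\omega}=R',\qquad \overline{\psi\,(D_\tau\omega+\{\psi,\omega\})}=F'-\partial_\tau\eta-\Omega'R .$$

*Proof.* Integration by parts in $\theta$ gives $\overline{\psi\partial_\theta\omega}=-\overline{\partial_\theta\psi\,\partial_y(r^2\partial_y\psi)}=R'$. Next, $D_\tau\partial_y=\partial_yD_\tau-\Omega'\partial_\theta$ implies
$$\overline{\psi D_\tau\partial_y(r^2\partial_y\psi)}=\big(r^2\overline{\psi D_\tau\partial_y\psi}\big)'-\tfrac12\partial_\tau\overline{r^2(\partial_y\psi)^2}-\Omega'R .$$
Also $\overline{\psi D_\tau\partial_\theta^2\psi}=-\frac12\partial_\tau\overline{(\partial_\theta\psi)^2}$. Finally, $\psi\{\psi,\omega\}=\{\psi^2/2,\omega\}$, and $\overline{\{a,b\}}=(\overline{a\,\partial_\theta b})'$ for all $a,b$. Combining these identities proves the lemma. $\blacksquare$

## III. Problem Formulation and Main Results

### A. Problem formulation and well-posedness

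For $\nu>0$ we consider
$$\begin{aligned}&u_t-\nu\Delta u+u\cdot\nabla u+\nabla p=f,\quad \operatorname{div}u=0&&\text{in }\mathcal A\times(0,\infty),\\&u=-d(t)\,r^{-1}e_r&&\text{on }\partial\mathcal A\times(0,\infty),\\&u(\cdot,0)=u_0 .\end{aligned}\tag{1}$$
The boundary disturbance $d$ is continuous, and the in-domain disturbance $f$ belongs to $L^\infty_{\rm loc}([0,\infty);V')$. When $d>0$, fluid enters through the outer circle and leaves through the inner one.

As in [3], we split $u=w+v$. The subsystem carrying the boundary data has the explicit solution $w=-d(t)\nabla\log r$, since $\Delta w=0$ and both $w_t$ and $w\cdot\nabla w$ are gradients. The second subsystem is
$$v_t+v\cdot\nabla v+\mathcal Lv=f\ \text{ in }V',\qquad \mathcal Lv=-\nu\Delta v+w\cdot\nabla v+v\cdot\nabla w .\tag{2}$$
We assume $u_0-w(0)\in H$. The terms containing $w$ are bounded from $H$ to $V'$. Hence the standard two-dimensional theory [19, Ch. III] gives a unique solution $v\in C([0,\infty);H)\cap L^2_{\rm loc}([0,\infty);V)$, and it satisfies
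$$\tfrac12\tfrac{d}{dt}\|v\|^2+\nu\|\nabla v\|^2=d(t)\,\mathcal Q(v)+\langle f,v\rangle .\tag{3}$$
By the solution of (1) we mean $w+v$. Since $w$ is a gradient, $\|u\|^2=\|v\|^2+2\pi\ell\,d^2$.

### B. Main results

We use the usual comparison classes $\mathcal K$ and $\mathcal{KL}$. Suprema of $\|f\|_*$ are essential suprema.

**Definition 1.** System (1) is *ISS for $|d|\le D$* if there exist $\beta\in\mathcal{KL}$ and $\gamma_1,\gamma_2\in\mathcal K$ such that every solution with $\sup|d|\le D$ satisfies
$$\|u(t)\|\le\beta(\|u_0\|,t)+\gamma_1\Big(\sup_{[0,t]}|d|\Big)+\gamma_2\Big(\sup_{[0,t]}\|f\|_*\Big),\qquad t\ge0.\tag{4}$$
It has a *linear in-domain gain* if $\gamma_2$ can be chosen linear.

Set
$$d_*=\nu\,(1+\pi^2/\ell^2),$$
and let $\lambda_1$ be the best constant in $\lambda_1\|v\|^2\le\|\nabla v\|^2$ on $V$.

**Theorem 3.** *Let $0\le D<d_*$ and $\nu_D=\nu(1-D/d_*)$.*

*(i) If $\sup|d|\le D$, the solution of (1) satisfies*
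$$\|u(t)\|^2\le e^{-\lambda_1\nu_Dt}\|u_0\|^2+2\pi\ell\,d(t)^2+\frac1{\lambda_1\nu_D^2}\sup_{[0,t]}\|f\|_*^2,$$
$$\limsup_{t\to\infty}\frac1t\int_0^t\|\nabla v\|^2ds\le\frac1{\nu_D^2}\sup_{[0,\infty)}\|f\|_*^2.\tag{5}$$

*(ii) The constant $\nu_D^{-2}$ in (5) cannot be lowered, even for $d\equiv D$.*

Part (i) is the classical energy method. The next theorem is our principal result.

**Theorem 4.** *There is an absolute constant $\kappa\in(0,1/10)$ with the following properties. Let $d\ge d_*$ be constant, and put $\sigma=\pi\ell(d-d_*)/\|U\|^2$.*

*(i) There is $C>0$ such that, for every sufficiently large $A_0$, system (1) has a solution with $u_0=w+A_0U$ and a force $f$ satisfying*
$$\|\nabla(u(t)-w-A(t)U)\|+\|f(t)\|_*\le C A(t)^{1-\kappa},\qquad A(t)=A_0e^{\sigma t},$$
*for all $t\ge0$. Both $u$ and $f$ are smooth in $x$ and piecewise smooth in $t$.*

*(ii) If (4) holds for this one $d$ and all $u_0$ and $f$, then $\gamma_2(s)\ge c\,s^{1/(1-\kappa)}$ for some $c>0$ and all large $s$.*

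*Consequently, (1) is ISS for $|d|\le D$ with a linear in-domain gain if and only if $D<d_*$.*

This has a consequence for the unforced equation. Call $\mathcal V\in C^1(V;\mathbb R)$ *admissible* if it is bounded below, its derivative is the $L^2$-product with a field $\mathcal V'(v)\in V$, and there are $q\ge1$ and $c,C>0$ such that, for all $v\in V$,
$$\|\nabla\mathcal V'(v)\|\le C(1+\|\nabla v\|)^{q-1},\qquad \langle v\cdot\nabla v+\mathcal Lv,\mathcal V'(v)\rangle\ge c\|v\|^q-C .$$
The second condition says that $\mathcal V$ decreases along large solutions of (2) with $f=0$.

**Corollary 5.** *For constant $d\ge0$, an admissible functional exists if and only if $d<d_*$.*

The failure of the linear estimate does not require a symmetric domain or symmetric boundary data.

**Theorem 6.** *Let $\mathcal O\supset\mathcal A$ be a smooth bounded planar domain with $0\notin\overline{\mathcal O}$. Let $a$ be a smooth time-independent boundary velocity with zero total flux. Suppose that its flux out of $\mathcal O$ through $\partial\mathcal O\cap\{r\le r_1\}$ is $2\pi d$, where $d>d_*$. Then for every $t_0>0$ there are constants $c,C>0$, numbers $A_m\to\infty$, and $t_0$-periodic weak solutions $u_m$ of the Navier–Stokes equations in $\mathcal O$, with boundary value $a$ and $t_0$-periodic forces $f_m$, such that*
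$$\inf_t\|u_m(t)\|\ge cA_m,\qquad \sup_t\|f_m(t)\|_*\le CA_m^{1-\kappa}.$$

## IV. Reynolds Stresses Generated by Skewed Waves

Write $\mathcal E(W)=\partial_\tau W+W\cdot\nabla W$. The following proposition says that a small perturbation of $U$ can produce, after rescaling, any shear stress that does no net work on either side of $r_0$.

**Proposition 7.** *There are absolute constants $\alpha\in(0,1)$ and $\kappa\in(0,1/10)$ with the following property. Let $T\in C^\infty([r_1,r_2])$, extended by zero, satisfy*
$$\int_{r_1}^{r_0}T\,\partial_r\Omega\,dr=\int_{r_0}^{r_2}T\,\partial_r\Omega\,dr=0.\tag{6}$$
*For an integer $m$ put $K=m^{2/3}$ and $\Lambda_m=4m^{11/3+3\alpha}$. For all large $m$ there is a divergence-free field $W_m(x,\tau)$, $|\tau|\le2K$, such that $W_m-U$ is smooth, is compactly supported in $\mathcal A$, and vanishes at $\tau=\pm2K$. Moreover,*
$$\|\nabla(W_m-U)\|+\|\Lambda_m\mathcal E(W_m)-\operatorname{div}\Sigma[T]\|_*\le C\Lambda_m^{-\kappa},\tag{7}$$
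*with $C$ independent of $m$ and $\tau$.*

*Proof.* We use a small parameter $\delta$, which will be set to $m^{-\alpha}$ at the end. Constants $c,C$ do not depend on $\delta$, $m$ or $\tau$.

*Step 1: the wave profile.* Let $y_i=r_i^2/2$. Let $I_\delta$ be the set of points of $[y_1,y_2]$ at distance at least $\delta$ from $\{y_1,y_0,y_2\}$. Then $|\Omega'|\ge c\delta$ on $I_\delta$.

Multiply $T$ by a cutoff that is supported in $I_{2\delta}$ and equals one on $I_{3\delta}$. This changes the integrals in (6) by at most $C\delta$. Restore (6) by subtracting multiples of two fixed bump functions, one on each side of $y_0$. The resulting function $T_\delta$ is supported in $I_{2\delta}$ and satisfies
$$|\partial_y^iT_\delta|\le C_i\delta^{-i},\qquad \|T_\delta-T\|\le C\delta^{1/2}.\tag{8}$$
By (6), the function $E(y)=\int_{y_1}^y\Omega'T_\delta$ is also supported in $I_{2\delta}$.

Let $b_1$ be a cutoff supported in $I_\delta$ and equal to one on $I_{2\delta}$, with $|\partial_y^ib_1|\le C_i\delta^{-i}$. Define
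$$b_2=\frac{16|\Omega'|E}{3\pi r^2},\qquad \Psi(y,X)=\delta\big(b_1\sin X+\tfrac12b_2\sin2X\big),\qquad P=r^{-2}+r^2\Omega'^2\tau^2 .$$
Then $|\Psi_{XX}|\le C\delta$. The mean of $\Psi_X^3$ in $X$ is $\frac34\delta^3b_1^2b_2=\frac34\delta^3b_2$. On $I_\delta$ we have $\int_{\mathbb R}P^{-2}d\tau=\pi r^2/(2|\Omega'|)$. Hence
$$\tfrac12\int_{\mathbb R}P^{-2}\,\overline{\Psi_X^3}\,d\tau=\delta^3E.\tag{9}$$

*Step 2: calculus of profiles.* Put $\langle\tau\rangle=(1+\tau^2)^{1/2}$. Let $S^k$ be the class of trigonometric polynomials $a=\sum_la_l(y,\tau)e^{ilX}$ of bounded degree whose coefficients are smooth, are supported in $y\in I_\delta$, and satisfy
$$|\partial_y^i\partial_\tau^ja_l|\le C_{ij}\,\delta^{-N_{ij}}\langle\tau\rangle^{k-j},\qquad\tau\in\mathbb R .$$
The coefficients may depend on $m$ and $\delta$, while the exponents $N_{ij}$ are absolute. In this proof, $O(h)$ denotes a quantity whose coefficients, and each of their $y$-derivatives, are bounded by $C\delta^{-N}h$ for some absolute $N$ depending on the order of the derivative.

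Orders add under multiplication. Division by $\Omega'$ preserves $S^k$. Division by $P$ maps $S^k$ into $S^{k-2}$, because $P\ge c\delta^2\langle\tau\rangle^2$ on $I_\delta$.

We evaluate profiles at
$$X=m(\theta-\tau\Omega(y)),$$
so the means in $X$ and $\theta$ agree. A prime and a dot denote the derivatives in $y$ and $\tau$ *at fixed $X$*. The chain rule gives
$$\begin{gathered}\partial_\theta a=ma_X,\qquad \partial_ya=a'-m\tau\Omega'a_X,\qquad D_\tau a=\dot a,\\ \{a,b\}=m(a'b_X-a_Xb'),\qquad \Delta a=m^2Pa_{XX}-m\tau Ba+(r^2a')',\end{gathered}\tag{10}$$
where $Ba=r^2\Omega'a_X'+(r^2\Omega'a_X)'$.

If $\overline a=0$ and $a=O(h)$ at time $\tau$, then
$$\Big|\int_{\mathcal A}a\,\phi\,dx\Big|\le C\delta^{-N}\,\frac{h}{m^2\langle\tau\rangle^2}\,\|\phi\|_{H^2(\mathcal A)}.\tag{11}$$
To see this, integrate each term $a_le^{ilX}\phi$ by parts twice. Use the variable $\theta$ if $|\tau|\le1$ and the variable $y$ if $|\tau|>1$.

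*Step 3: the wave.* Define
$$\psi_0=\frac\Psi P,\qquad \omega_0=\Psi_{XX},\qquad M=\frac{\overline{\Psi_X^2}}{2\Omega'P},\qquad \mu_0=\frac{M'}{r^2}.$$
Then $\psi_0,M,\mu_0\in S^{-2}$, while $\omega_0\in S^0$ and $\dot\omega_0=0$. Define $\omega_1$ by $\omega_1|_{\tau=0}=0$ and
$$\dot\omega_1=(r^2\Omega)''\psi_{0X}-\mu_0\omega_{0X}-\Pi(\psi_0'\omega_{0X}-\psi_{0X}\omega_0').\tag{12}$$
The right side has zero mean and lies in $S^{-2}$, so it is integrable in $\tau$. Thus $\omega_1\in S^0$ and $\overline{\omega_1}=0$.

Let $\psi_1\in S^{-2}$ be the zero-mean solution of $P\psi_{1XX}=\omega_1+\tau B\psi_0$, and put
$$\psi=m^{-2}\psi_0+m^{-3}\psi_1,\qquad\omega=\Delta\psi .$$
By (10),
$$\omega=\omega_0+m^{-1}\omega_1+m^{-2}\omega_2,\qquad \omega_2=-\tau B\psi_1+(r^2\psi_0')'+m^{-1}(r^2\psi_1')'\in S^{-1}.$$

Consider the oscillating part of the vorticity equation around the circular flow with angular velocity $\Omega+m^{-2}\mu_0$. Its residual is
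$$\rho=D_\tau\omega+m^{-2}\mu_0\,\partial_\theta\omega-\big(r^2(\Omega+m^{-2}\mu_0)\big)''\partial_\theta\psi+\Pi\{\psi,\omega\}.$$
The terms of order $m^{-1}$ cancel by (10) and (12). Each remaining term carries a factor $m^{-2}$ or smaller, and contains one of $\dot\omega_2,\mu_0,\psi_0,\psi_1\in S^{-2}$. Therefore
$$\rho\in m^{-2}S^{-2}.\tag{13}$$

*Step 4: the net stress.* Let $R,\eta,F$ be as in Lemma 2. By (10), $\eta\in m^{-2}S^{-2}$ and
$$R=m^2r^2\Omega'\tau\,\overline{\psi_X^2}-mr^2\,\overline{\psi_X\psi'}\ \in\ -m^{-2}\dot M+m^{-3}S^{-3}.\tag{14}$$
Here we used $\dot P=2r^2\Omega'^2\tau$. In particular $R\in m^{-2}S^{-3}$, and its leading term has zero time integral. We obtain the next term from the energy identity.

By (10) and $\overline{\psi\psi_X}=0$,
$$\overline{\psi D_\tau\partial_y\psi}=\overline{\psi\dot\psi'}-m\tau\Omega'\,\overline{\psi\dot\psi_X}.$$
The mean $\overline{\psi_0\dot\psi_{0X}}$ is a multiple of $\overline{\Psi\Psi_X}=0$. Hence $\overline{\psi\dot\psi_X}\in m^{-5}S^{-5}$, and the displayed expression lies in $m^{-4}S^{-4}$. Since $\overline{\Psi^2\Psi_{XXX}}=\overline{\Psi_X^3}$, we conclude that
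$$F\in\tfrac12m^{-3}P^{-2}\,\overline{\Psi_X^3}+m^{-4}S^{-4}.$$

Multiply the definition of $\rho$ by $\psi$ and average. Using $\overline\psi=0$, Lemma 2 and (13), we get
$$\partial_\tau\eta+\Omega'R=F'+m^{-2}\mu_0R'-\overline{\psi\rho}\ \in\ \tfrac12m^{-3}\big(P^{-2}\overline{\Psi_X^3}\big)'+m^{-4}S^{-4}.$$
Integrate over $\tau\in\mathbb R$. The term $\partial_\tau\eta$ contributes nothing, because $\eta\to0$ at both ends. By (9) and $E'=\Omega'T_\delta$,
$$\int_{\mathbb R}R\,d\tau=\delta^3m^{-3}T_\delta+O(m^{-4}).\tag{15}$$

*Step 5: switching the wave on and off.* Let $\chi\in C_c^\infty(-2K,2K)$ equal one on $[-K,K]$, with $0\le\chi\le1$ and $|\partial_\tau\chi|\le C/K$. Set
$$\Lambda=4Km^3\delta^{-3},\qquad R_{\rm av}=\frac1{4K}\int_{-2K}^{2K}\chi^2R\,d\tau .$$
By (14), inserting $\chi^2$ changes any time integral of $R$ by $O(m^{-2}K^{-2})$. Since $K^3=m^2$, formula (15) gives
$$R_{\rm av}=\Lambda^{-1}T_\delta+O(m^{-4}).\tag{16}$$
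Now define
$$\mu=-\frac1{r^2}\int_{-2K}^\tau(\chi^2R-R_{\rm av})'\,d\tau,\qquad W=U+r\mu\,e_\theta+\chi\nabla^\perp\psi .$$
The field $W-U$ is smooth, divergence-free and compactly supported in $\mathcal A$. It vanishes at $\tau=\pm2K$. From (14), together with $m^{-2}K^{-2}\le m^{-3}$ and $KR_{\rm av}=O(m^{-3})$, we obtain
$$\tilde\mu:=\mu-m^{-2}\mu_0=O(m^{-3})\qquad(|\tau|\le2K).\tag{17}$$
It follows that
$$\|\nabla(W-U)\|=\|\chi\omega+(r^2\mu)'\|\le C\delta+C\delta^{-N}m^{-1}.\tag{18}$$

*Step 6: the residual.* Split the polar components of $\mathcal E(W)$ into their means and a remainder $\widetilde{\mathcal E}$. The mean radial part is the gradient of a radial function. The mean azimuthal part is
$$\big(r\partial_\tau\mu+r^{-1}(r^2\overline{W_rW_\theta})'\big)e_\theta=r^{-1}\big(r^2\partial_\tau\mu+\chi^2R'\big)e_\theta=\operatorname{div}\Sigma[R_{\rm av}].$$
The remainder is compactly supported in $\mathcal A$, and
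$$\operatorname{curl}\widetilde{\mathcal E}=\chi\big[\rho+\tilde\mu\,\partial_\theta\omega-(r^2\tilde\mu)''\partial_\theta\psi\big]+\big[(\partial_\tau\chi)\omega+(\chi^2-\chi)\Pi\{\psi,\omega\}\big].$$
Both brackets have zero mean. The first is $O(m^{-2})$ by (13) and (17). The second is $O(K^{-1})$ and vanishes for $|\tau|\le K$.

Every $\varphi\in V$ extends by zero to a divergence-free field in the plane. Hence $\varphi=\nabla^\perp\phi$ for some $\phi$ with $\|\phi\|_{H^2(\mathcal A)}\le C\|\nabla\varphi\|$. Since $\langle\widetilde{\mathcal E},\varphi\rangle=-\int\phi\operatorname{curl}\widetilde{\mathcal E}$, estimate (11) yields
$$\|\widetilde{\mathcal E}\|_*\le C\delta^{-N}(m^{-4}+m^{-2}K^{-3})=2C\delta^{-N}m^{-4}.$$
Recall that $\Lambda=4m^{11/3}\delta^{-3}$. Combining the last bound with (8), (16) and (18), we find an absolute $N\ge1$ such that
$$\|\nabla(W-U)\|+\|\Lambda\mathcal E(W)-\operatorname{div}\Sigma[T]\|_*\le C\delta^{1/2}+C\delta^{-N}m^{-1/3}.$$
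Choose $\alpha=2/(6N+3)$ and $\delta=m^{-\alpha}$. Then $\Lambda=\Lambda_m$, and the right side is at most $Cm^{-\alpha/2}$. This proves (7) with $\kappa=\alpha/(22/3+6\alpha)<1/10$. $\blacksquare$

**Remark 1.** At leading order, $-F$ is the radial flux of the kinetic energy of the wave. It is nonzero because of the second harmonic in $\Psi$: narrow fast jets move in one radial direction, and wide slow jets move in the other.

## V. ISS Properties in the Annulus

### A. A property of the homogeneous subsystem

Repeating the waves of Proposition 7 gives the following result. Its only structural hypothesis is the energy balance (3).

**Proposition 8.** *Let $d$ be constant and $\sigma\ge0$. Let $f_0$ be a circular field, smooth on $\overline{\mathcal A}$, such that*
$$\langle\sigma U+\mathcal LU-f_0,\,U\rangle=0.\tag{19}$$
*Then, for all large $A_0$ and with $A(t)=A_0e^{\sigma t}$, there is a pair $(v,f)$ solving (2), smooth in $x$ and piecewise smooth in $t$, such that $v(0)=A_0U$ and*
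$$\|\nabla(v-AU)\|+\|f-Af_0\|_*\le CA^{1-\kappa},\qquad t\ge0 .$$
*The constant $C$ does not depend on $A_0$.*

*Proof.* The field $\sigma U+\mathcal LU-f_0$ is circular. It therefore equals $-\operatorname{div}\Sigma[T]$ for a smooth $T$, which is determined up to an additive constant. Since $\Omega$ vanishes at $r_1$ and $r_2$, condition (19) says that $\int_{r_1}^{r_2}T\partial_r\Omega\,dr=0$, whatever the constant. Since $\Omega(r_0)>0$, we can choose the constant so that the first integral in (6) vanishes. The second then vanishes too, and Proposition 7 applies.

Start at $t_1=0$. Given $t_j$, choose $m$ with $\Lambda_m\le A(t_j)<\Lambda_{m+1}$, and set
$$\tau(t)=-2K+\int_{t_j}^tA(s)\,ds,\qquad v(t)=A(t)\,W_m(\cdot,\tau(t)).$$
Use this formula until the time $t_{j+1}$ at which $\tau=2K$. At each $t_j$ we have $v=AU$, so $v$ is continuous. Each step increases $\int A\,dt$ by at least $4$, so $t_j\to\infty$.

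We have $t_{j+1}-t_j\le4K/\Lambda_m\le m^{-3}$ and $\Lambda_{m+1}/\Lambda_m\le1+C/m$. Hence
$$|A/\Lambda_m-1|\le C/m\le CA^{-\kappa}\qquad\text{on }[t_j,t_{j+1}].$$
Define $f$ by (2). Then $f=A^2\mathcal E(W_m)+A(\sigma+\mathcal L)W_m$, and so
$$\frac{f-Af_0}{A}=\frac A{\Lambda_m}\,\Lambda_m\mathcal E(W_m)-\operatorname{div}\Sigma[T]+(\sigma+\mathcal L)(W_m-U).$$
The operator $\mathcal L:V\to V'$ is bounded, so (7) completes the proof. $\blacksquare$

### B. Proofs of Theorems 3 and 4 and Corollary 5

*Proof of Theorem 3.* (i) By (3), Lemma 1 and Young's inequality,
$$\tfrac d{dt}\|v\|^2+\nu_D\|\nabla v\|^2\le\nu_D^{-1}\|f\|_*^2 .$$
Integration gives (5). The other estimate follows from Gronwall's inequality and $\|u\|^2=\|v\|^2+2\pi\ell d^2$.

(ii) Let $d\equiv D$. Lemma 1 gives $\langle\mathcal LU,U\rangle=\nu_D\|\nabla U\|^2$. Thus (19) holds with $\sigma=0$ and $f_0=-\nu_D\Delta U$, and $\|f_0\|_*=\nu_D\|\nabla U\|$. As $A_0\to\infty$, the solutions of Proposition 8 satisfy
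$$\|\nabla v\|/A_0\to\|\nabla U\|,\qquad \|f\|_*/A_0\to\nu_D\|\nabla U\|,$$
uniformly in $t$. So (5) fails with any smaller constant. $\blacksquare$

*Proof of Theorem 4.* (i) By Lemma 1,
$$\langle\mathcal LU,U\rangle=\nu\|\nabla U\|^2-d\,\mathcal Q(U)=-\pi\ell(d-d_*)=-\sigma\|U\|^2 .$$
Apply Proposition 8 with $f_0=0$.

(ii) For large $A_0$ these solutions satisfy $\|u(t)\|\ge\frac12A(t)\|U\|$. Hence (4) implies
$$\tfrac12A(t)\|U\|\le\beta(\|u_0\|,t)+\gamma_1(d)+\gamma_2\big(CA(t)^{1-\kappa}\big).$$
If $d=d_*$, let $t\to\infty$ for each large $A_0$. If $d>d_*$, fix $A_0$; then $A(t)$ takes all large values while the $\beta$-term tends to zero. In both cases $\gamma_2(CA^{1-\kappa})\ge\frac14A\|U\|$ for all large $A$, which is the claim.

The final equivalence follows from Theorem 3(i) and from (ii) with $d=d_*$. $\blacksquare$

*Proof of Corollary 5.* For $d<d_*$, Lemma 1 shows that $\frac12\|v\|^2$ is admissible with $q=2$.

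Suppose $d\ge d_*$ and $\mathcal V$ is admissible. Along the solution of Theorem 4(i), both $\|v\|$ and $\|\nabla v\|$ are comparable to $A$. Therefore, for large $A_0$,
$$\tfrac d{dt}\mathcal V(v)=\langle f-v\cdot\nabla v-\mathcal Lv,\mathcal V'(v)\rangle\le CA^{q-\kappa}-cA^q+C\le-1$$
for almost every $t>0$. This contradicts the lower bound on $\mathcal V$. $\blacksquare$

**Remark 2.** The growth in Theorem 4 is powered by the inflow. The force supplies power at most $CA^{2-\kappa}$, whereas the viscous dissipation is comparable to $A^2$. The force is concentrated at high frequencies and in thin layers near $r_1$, $r_0$ and $r_2$. We do not claim that it is small relative to $A$ in $L^2$ or $L^\infty$.

**Remark 3.** The waves are indispensable. If $v=g\,e_\theta$ is exactly circular, then $\Gamma=rg$ solves
$$\Gamma_t=\nu\,\partial_r^2\Gamma+\frac{d-\nu}{r}\,\partial_r\Gamma+rf_\theta,\qquad\Gamma(r_1,t)=\Gamma(r_2,t)=0.$$
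This linear equation is exponentially stable for every constant $d$, so it has no threshold.

## VI. Periodic Flows in More General Domains

In Proposition 8, the additive constant in $T$ represents a torque transmitted to the walls. In a larger domain this torque must also cross the region outside the annulus. We carry it with a second, steady oscillation.

*Proof of Theorem 6.* The threshold depends continuously on $\ell$ and tends to infinity as $\ell\to0$. After shrinking $\mathcal A$, we may therefore assume that $\overline{\mathcal A}\subset\mathcal O$ and $d=d_*$.

Let $w_0$ be a smooth divergence-free extension of $a$, for instance the solution of the Stokes problem. Near $\overline{\mathcal A}$ the field $w_0+d\,r^{-1}e_r$ has zero flux through circles, so it equals $\nabla^\perp\phi$ there. Put $w=w_0-\nabla^\perp(\zeta\phi)$, where the cutoff $\zeta$ equals one on $\overline{\mathcal A}$ and is supported nearby. Then $w$ extends $a$ and equals $-d\,r^{-1}e_r$ in $\mathcal A$.

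Define $\mathcal L$ by (2) with this $w$. In $V'$ we have
$$\mathcal LU=-\operatorname{div}\big(\nu(\nabla U+\nabla U^{\mathsf T})-w\otimes U-U\otimes w\big)=-\operatorname{div}\Sigma[T_0\mathbf 1_{\mathcal A}],$$
where $T_0=\nu r^3\partial_r\Omega+d\,r^2\Omega$. Since $\langle\mathcal LU,U\rangle=0$, there is, as before, a constant $J$ for which $T=(T_0+J)\mathbf 1_{\mathcal A}$ satisfies (6). Let $\mathcal B=\mathcal O\setminus\overline{\mathcal A}$. Because $\operatorname{div}\Sigma[J]=0$ away from the origin,
$$\mathcal LU=-\operatorname{div}\Sigma[T]-\operatorname{div}(\mathbf 1_{\mathcal B}\Sigma[J]).\tag{20}$$

For a large integer $n$, take a zero-mean triangular wave with slopes $\pm1$ and period $2\pi/n$. Mollify it at scale $n^{-2}$ to obtain $\Phi_n$. Choose $\zeta_n\in C_c^\infty(\mathcal B)$ equal to one outside a subset of $\mathcal B$ of area at most $C/n$, with $|\nabla^i\zeta_n|\le Cn^i$ for $i\le2$. Set
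$$z=|J|^{1/2}\,\nabla^\perp\big(\zeta_n\,\Phi_n(\theta-(\operatorname{sgn}J)\log r)\big).$$
Then $z\in V$, $|z|\le C$ and $\|\nabla z\|\le Cn^2$. Outside a subset of $\mathcal B$ of area at most $C/n$, we have $z=\pm|J|^{1/2}r^{-1}(e_r+(\operatorname{sgn}J)e_\theta)$, and hence
$$z\otimes z=\Sigma[J]+|J|r^{-2}\,\mathrm{Id}.$$
The divergence of a scalar multiple of the identity is a gradient. It follows that
$$\|z\cdot\nabla z-\operatorname{div}(\mathbf 1_{\mathcal B}\Sigma[J])\|_*\le Cn^{-1/2}.\tag{21}$$

Extend the field $W_m$ of Proposition 7 periodically in $\tau$, with period $4K$. Let $A=A_m$ be the least integer multiple of $4K/t_0$ that is at least $\Lambda_m$. Then $|A/\Lambda_m-1|\le Cm^{-3}$. Take $n=\lceil A^{2\kappa}\rceil$ and
$$u_m(t)=w+A\,W_m(\cdot,At)+A^{1/2}z .$$
This field is $t_0$-periodic, Lipschitz and divergence-free, and it equals $a$ on $\partial\mathcal O$. The fields $W_m$ and $z$ have disjoint supports. Hence $u_m$ is a weak solution with force
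$$f_m=-\nu\Delta w+w\cdot\nabla w+A\big(A\,\mathcal E(W_m)+\mathcal LW_m+z\cdot\nabla z\big)+A^{1/2}\mathcal Lz .$$
By (7), (20), (21) and $\kappa<1/10$,
$$\|f_m\|_*\le C\big(1+A^{1-\kappa}+An^{-1/2}+A^{1/2}n^2\big)\le CA^{1-\kappa}.$$
Finally, $\|u_m(t)\|\ge\frac12A\|U\|$ for large $m$. $\blacksquare$

**Remark 4.** Theorem 6 includes the porous annulus with rotating walls studied in [12]. It also limits the argument by contradiction of [6], [9], in which a sequence of large solutions is normalized. For periodic flows, a contradiction cannot be derived merely from the fact that the forces are negligible in $V'$ compared with the velocities.

## VII. Concluding Remarks

For the Navier–Stokes equations in an annulus with radial boundary disturbances and forces in $V'$, the splitting and Lyapunov method is optimal. Its smallness condition is necessary and sufficient for ISS with a linear in-domain gain, and its mean-square gain is exact. Above the threshold, the energy can grow exponentially under a force whose relative size in $V'$ tends to zero exponentially.

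These results do not produce unbounded energy from a bounded force. It remains open whether (1) is ISS with some superlinear gain when $D\ge d_*$, whether unforced flows are always bounded, and whether a linear gain is recovered when the force is measured in $L^2$ or $L^\infty$. By Corollary 5, a positive answer to any of these questions cannot come from an admissible Lyapunov functional.
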